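\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{palatino,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\est}{\widehat}
\newcommand{\etamin}{\eta^{\min}}

\title{A Direct Proof of the Regret Bound for\\ Capped Implicit Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Capped implicit exploration (CIX) turns any full monitoring algorithm into a bandit algorithm whose true regret is, with high probability, not much larger than its estimated regret.
The existing analysis splits the difference between these regrets into two errors, removes the capped rounds from each, and applies a weighted concentration lemma twice.
We show that the difference is easier to bound whole.
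It satisfies a three-line exponential moment inequality, whether or not the cap is active, and one use of Markov's inequality finishes the argument.
The proof uses no outside lemma and gives a slightly stronger theorem: the last of the three slack terms in the original bound disappears.
\end{abstract}

\section{Introduction}

A bandit algorithm built on a full monitoring learner has two regrets: the true regret that it suffers and the estimated regret that the learner controls.
The main theorem of \citet{morrill2022} bounds their difference when the learner is given capped implicit exploration (CIX) estimates, a variant of implicit exploration \citep{kocak2014} in which the denominator of the importance correction is capped at one.
Their proof adapts that of \citet{neu2015}, as presented by \citet[Chapter 12]{lattimore2020}, which is the simplest earlier approach that we know.
It bounds the estimation errors of the comparator and of the agent separately, and the cap needs special treatment in each.
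Here we keep the two errors together.
When the comparator is sampled they partly cancel, and the factor left by this cancellation absorbs the cap.

Two ingredients are borrowed.
Our scalar inequality (Lemma~\ref{lem:scalar}) is a rearrangement of $z/(1+z/2) \le \log(1+z)$, and its use to bound exponential moments of implicit exploration estimates is due to \citet{neu2015}.
Treating true minus estimated regret as one process is familiar for bounded, unbiased estimates, where the Azuma--Hoeffding inequality applies \citep[see][Proposition 1, and the references there]{farina2020}.
Exponential moments of differences of estimates also appear in the algorithm of \citet{foster2022}.
The contribution of this note is the one-round calculation that makes these ideas work together for biased, capped estimates.

\section{Background}

\subsection{The Bandit Setting}

An agent has a finite set $\X$ of $K$ \emph{pure policies}.
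On round $t$, it chooses a \emph{mixed policy} $\pi^t$, which is a distribution on $\X$, and an adversary chooses a \emph{utility function} $\upsilon^t : \X \to [-G, 0]$, where $G > 0$.
Both choices may be randomized and may depend on the past.
The agent then draws $X^t \sim \pi^t$ and observes $\upsilon^t(X^t)$.
We write $\E_t$ for expectation conditioned on everything that precedes this draw, including $\pi^t$ and $\upsilon^t$.
In the repeated decision process of \citet{morrill2022}, $\upsilon^t(x)$ is the expected return of $x$ against the adversary's round-$t$ policy, and $G$ is written $G^{\textsc{max}}$.

The \emph{instantaneous regret} against a \emph{comparator} $x \in \X$ is $\rho^t(x) = \upsilon^t(x) - \upsilon^t(X^t)$, and the \emph{cumulative regret} is $\rho^{1:T}(x) = \sum_{t=1}^T \rho^t(x)$.

\subsection{Capped Implicit Exploration}

Fix parameters $\eta^t \in (0,1]$ and let $\etamin = \min_{t \le T} \eta^t$.
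The \emph{CIX estimate} of $\upsilon^t$ is
\[
  \est{\upsilon}^t(y) = \frac{\ind{X^t = y}\, \upsilon^t(y)}{\beta^t(y)},
  \qquad
  \beta^t(y) = \min\{1,\ \pi^t(y) + \eta^t\}.
\]
A \emph{full monitoring algorithm} receives these estimates and supplies the mixed policies.
Its \emph{estimated regret} is $\est{\rho}^{1:T}(x) = \sum_{t=1}^T \est{\rho}^t(x)$, where
\begin{equation}
  \est{\rho}^t(x)
    = \est{\upsilon}^t(x) - \sum_{y \in \X} \pi^t(y)\, \est{\upsilon}^t(y)
    = \frac{\upsilon^t(X^t)}{\beta^t(X^t)} \bigl( \ind{X^t = x} - \pi^t(X^t) \bigr).
  \label{eq:estimated}
\end{equation}
Theorem 1 of \citet{morrill2022} states that, with probability at least $1 - \delta$,
\begin{equation}
  \rho^{1:T}(x)
    \le g + GK \sum_{t=1}^T \eta^t
      + \frac{G}{2\etamin} \log\frac{K+1}{\delta}
      + \frac{G}{2} \log\frac{K+1}{\delta},
  \label{eq:original}
\end{equation}
where $g$ is $\est{\rho}^{1:T}(x)$ or an upper bound on it.\footnote{They call $g$ the expected regret under the CIX utilities. The expectation is the average over $\pi^t$ in \eqref{eq:estimated}, and their proof uses $g$ only through $\est{\rho}^{1:T}(x) \le g$.}
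The theorem goes on to bound the slack for $\eta^t = \xi/\sqrt{Kt}$ and to conclude that regret is sublinear whenever $g$ is.

\section{True and Estimated Regret on One Round}

Fix a comparator $x$ and consider the normalized difference
\[
  D^t = \bigl( \rho^t(x) - \est{\rho}^t(x) \bigr) / G.
\]
Within a round, abbreviate $\eta = \eta^t$, $\pi_y = \pi^t(y)$ and $\beta_y = \beta^t(y)$, and define the \emph{loss} $\ell_y = -\upsilon^t(y)/G \in [0,1]$.
If $X^t = y$, then \eqref{eq:estimated} gives $D^t = \ell_y - \ell_x + \ell_y(\ind{y = x} - \pi_y)/\beta_y$, that is,
\begin{equation}
  D^t =
  \begin{cases}
    \ell_x (1 - \pi_x)/\beta_x & \text{if } y = x,\\[2pt]
    \ell_y (\beta_y - \pi_y)/\beta_y - \ell_x & \text{if } y \ne x.
  \end{cases}
  \label{eq:difference}
\end{equation}

The factor $1 - \pi_x$ in the first line is what absorbs the cap.
Implicit exploration controls exponential moments through the amount it adds to the denominator, and the cap reduces this amount from $\eta$ to $\min\{\eta, 1 - \pi_x\}$.
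The numerator shrinks at least as much, because the product of two numbers in $[0,1]$ is at most their minimum:
\begin{equation}
  \eta (1 - \pi_y) \le \min\{\eta, 1 - \pi_y\} = \beta_y - \pi_y \le \eta
  \qquad \text{for all } y \in \X.
  \label{eq:cap}
\end{equation}

\section{The Regret Bound}

\begin{theorem}
\label{thm:cix}
Let utilities lie in $[-G,0]$, let $\eta^t \in (0,1]$, and fix $T \ge 1$ and $\delta \in (0,1)$.
For any full monitoring algorithm and any adversary, with probability at least $1 - \delta$, all $x \in \X$ satisfy
\begin{equation}
  \rho^{1:T}(x)
    \le \est{\rho}^{1:T}(x) + GK \sum_{t=1}^T \eta^t + \frac{G}{2\etamin} \log\frac{K}{\delta}.
  \label{eq:main}
\end{equation}
For a single comparator fixed in advance, $\log(K/\delta)$ can be replaced by $\log(1/\delta)$.
If $\eta^t = \xi/\sqrt{Kt}$ with $\xi > 0$, then the last two terms of \eqref{eq:main} sum to at most
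\begin{equation}
  \Bigl( 2\xi + \frac{1}{2\xi} \log\frac{K}{\delta} \Bigr) G \sqrt{KT}.
  \label{eq:schedule}
\end{equation}
If, in addition, $\est{\rho}^{1:T}(x) \le o(T)$, then $\rho^{1:T}(x) \le o(T)$ with probability at least $1 - \delta$.
\end{theorem}
\noindent\textbf{The proof is in Appendix~\ref{app:proof}.}
Since $\est{\rho}^{1:T}(x) \le g$, inequality \eqref{eq:main} implies \eqref{eq:original}, with the last term of \eqref{eq:original} to spare.
The original bound for $\eta^t = \xi/\sqrt{Kt}$ is \eqref{eq:schedule} with $K+1$ in the logarithm and the same extra term, so it follows too.\footnote{A large $\xi$ makes some $\eta^t$ exceed one, but \eqref{eq:main} remains true. If $\etamin \le 1$, apply the theorem with parameters $\min\{1,\eta^t\}$, which give the same estimates and the same $\etamin$. If $\etamin > 1$, then every $\beta_y$ is one and \eqref{eq:difference} gives $D^t \le 1 \le K\eta^t$ on every round.}

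For comparison, the earlier route first proves a concentration lemma for arbitrary predictable weightings of the uncapped estimates (\citealp[Lemma 1]{neu2015}; \citealp[Lemma 12.2]{lattimore2020}).
It then separates the comparator's error from the agent's, rewrites the latter as a weighted sum of estimation errors, and removes the capped terms from both.
Finally, it applies the lemma with two different weightings and divides the failure probability among the resulting events.
The proof here uses the same scalar inequality and the same Markov step as the proof of that lemma, but applies them to $D^t$ itself.
All the later steps are replaced by \eqref{eq:difference}, \eqref{eq:cap} and the Taylor bound $e^{-u} \le 1 - u + u^2/2$ for $u \ge 0$.

Treating all rounds alike also avoids a gap in the original argument.
\citet{morrill2022} apply the concentration lemma on the rounds where $\beta^t(X^t) < 1$, a selection that depends on $X^t$ and so is not predictable.\footnote{Take $K = 2$, $G = 1$, $\upsilon^t \equiv -1$, $\eta^t = 1/4$ and $\pi^t(x) = 1/4$. The selected rounds are those with $X^t = x$, and each has $\upsilon^t(x) - \est{\upsilon}^t(x) = 1$. The selected sum is therefore about $T/4$, whereas the bound claimed for it does not depend on $T$.}
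That step can be repaired by selecting the pairs $(t,y)$ with $\beta^t(y) < 1$ instead.
With \eqref{eq:cap}, no selection is needed.

\section{Conclusion}

The CIX reduction follows from one exponential moment bound on the difference between true and estimated regret.
Keeping this difference intact removes the weighted concentration lemma and the case analysis for the cap, and it saves a term in the bound.
Like the original theorem, Theorem~\ref{thm:cix} leaves the task of bounding the estimated regret to the analysis of the chosen full monitoring algorithm.

We have only considered estimates over whole pure policies.
Does a similar cancellation give a short analysis when CIX is applied separately at each state of a sequential problem, as it is in the NeuRD-CIX algorithm of \citet{morrill2022}?

\appendix
\section{Proof of Theorem~\ref{thm:cix}}
\label{app:proof}

We start with the scalar inequality.

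\begin{lemma}
\label{lem:scalar}
If $p \ge 0$, $b > 0$ and $0 \le c \le 2(b - p)$, then $p\, e^{c/b} \le p + c$.
\end{lemma}
\begin{proof}
The case $p = 0$ is trivial.
Otherwise, the midpoint bound for the convex function $1/s$ gives
\[
  \log\frac{p + c}{p} = \int_p^{p+c} \frac{ds}{s} \ge \frac{c}{p + c/2} \ge \frac{c}{b}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cix}]
Fix $x$ and let $\lambda = 2\etamin$.
On round $t$, put
\[
  u = \lambda \ell_x,
  \qquad
  c_x = u (1 - \pi_x),
  \qquad
  c_y = \lambda \ell_y (\beta_y - \pi_y) \quad \text{for } y \ne x.
\]
Since $\lambda \le 2\eta \le 2$, \eqref{eq:cap} shows that $0 \le c_y \le 2(\beta_y - \pi_y)$ for every $y$, including $x$, and that $c_y \le \lambda\eta$ for $y \ne x$.
By \eqref{eq:difference},
\begin{align*}
  \E_t\bigl[ e^{\lambda D^t} \bigr]
    &= \pi_x e^{c_x/\beta_x} + e^{-u} \sum_{y \ne x} \pi_y e^{c_y/\beta_y}\\
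    &\le \pi_x + u(1 - \pi_x) + e^{-u} \sum_{y \ne x} (\pi_y + \lambda\eta)
      && \text{(Lemma~\ref{lem:scalar})}\\
    &\le 1 + (1 - \pi_x)(e^{-u} - 1 + u) + (K - 1)\lambda\eta
      && (e^{-u} \le 1).
\end{align*}
The middle term is at most $u^2/2 \le \lambda^2/2 \le \lambda\eta$, so
\[
  \E_t\bigl[ e^{\lambda D^t} \bigr] \le 1 + \lambda K \eta^t \le e^{\lambda K \eta^t}.
\]
Applying this on rounds $T, T-1, \ldots, 1$ gives $\E \exp\bigl( \lambda \sum_{t=1}^T (D^t - K\eta^t) \bigr) \le 1$.
By Markov's inequality, with probability at least $1 - \delta$,
\[
  \frac{\rho^{1:T}(x) - \est{\rho}^{1:T}(x)}{G}
    = \sum_{t=1}^T D^t
    \le K \sum_{t=1}^T \eta^t + \frac{1}{2\etamin} \log\frac{1}{\delta}.
\]
This is the claim for one comparator, and using $\delta/K$ for each comparator gives \eqref{eq:main}.

For $\eta^t = \xi/\sqrt{Kt}$, substituting $\sum_{t=1}^T t^{-1/2} \le 2\sqrt{T}$ and $\etamin = \xi/\sqrt{KT}$ gives \eqref{eq:schedule}.
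For the last claim, use failure probability $\delta/(T(T+1))$ at horizon $T$.
These probabilities sum to $\delta$, so with probability at least $1 - \delta$ we have $\rho^{1:T}(x) \le \est{\rho}^{1:T}(x) + O(\sqrt{T} \log(T+1))$ for all $T$ and $x$ at once.
\end{proof}

\end{document}
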